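# The Nonlinear Spectral Radius of Random State Equations: A Cycloid Criterion and a Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the system $h_{t+1}=\phi(\Theta h_t+z_t)+w_t$ forgets its initial state under the worst inputs, when $\Theta$ is random and the slopes of $\phi$ range from $\lambda$ to $1$. This rate takes the place of the spectral radius in guarantees for learning from a single trajectory. We show that, in a random basis, the disc of the classical circle criterion should be replaced by a region bounded by two cycloids. The resulting criterion is asymptotically exact for matrices of rank $o(n)$, and it gives a lower bound for a broad class of full-rank matrices. For a large Gaussian matrix with spectral radius one, the rate is strictly above one and strictly below the circle bound at every $\lambda<1$. As $\lambda\to1$, it equals $1+(\frac32+o(1))\big(\frac{1-\lambda}{2\pi}\big)^{2/3}$.

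## 1 Introduction

A dynamical system that forgets its past quickly can be learned from one trajectory almost as if the samples were independent. For linear systems, the rate of forgetting is the spectral radius. For recurrent networks and other nonlinear systems, Sattar and Oymak [1] work with $(C_\rho,\rho)$-stability, which asks for forgetting at rate $\rho$ under every input sequence.

To illustrate the scope of this assumption, they draw a Gaussian state matrix and a leaky-ReLU activation. Their Table 1 reports the spectral radius, the spectral norm and a nonlinear spectral norm at several leakages. The last of these decreases as the activation becomes more nonlinear, and their simulations suggest that nonlinearity can be stabilizing. The table does not contain the number on which the learning guarantees depend, namely the best $\rho$.

In this paper, we ask what this number is for a random state matrix. We consider the state equation
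$$h_{t+1}=\phi(\Theta h_t+z_t)+w_t,\tag{1.1}$$
with state $h_t\in\mathbb R^n$, excitation $z_t$ and noise $w_t$. We call the best rate the *nonlinear spectral radius* $\rho_\phi(\Theta)$.

**Contributions:** The rate is a maximum over unboundedly long sequences of activation patterns, chosen with knowledge of $\Theta$. Hence calculations for typical trajectories do not apply. We obtain the following results.

- **A cycloid criterion:** We introduce a rate $\rho_{\rm cyc}$ that does not depend on the orthonormal basis. Every rank-$m$ matrix in a random basis satisfies $\rho_\phi/\rho_{\rm cyc}=1+O(\sqrt{m/n})$. For a broad class of full-rank matrices, $\rho_{\rm cyc}-o(1)\le\rho_\phi\le\frac\pi2\rho_{\rm cyc}$.

- **Gaussian state matrices:** Every nonlinearity strictly increases the rate, and the circle criterion strictly overestimates it, even with optimal diagonal multipliers. For ReLU, softplus and tanh, the ratio of $\rho_\phi$ to the spectral radius lies between $1.2$ and $\sqrt2$.

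- **A two-thirds law:** Near the linear case, the increase has order $(1-\lambda)^{2/3}$, which is much larger than the width of the slope interval. We find the exact constant. It depends on the matrix ensemble through a single moment.

**Organization:** §2 sets up the problem. §3 introduces the cycloid criterion and §4 extends it to full rank. §5 contains the main results, which are applied in §6. §7 reviews related work and §8 concludes. Complete proofs are in Appendices A and B.

**Notations:** $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix and the $\ell_2$ norm of a sequence. $P_E$ is the orthogonal projection onto a subspace $E$, and $P_E^\perp=I-P_E$. $O$ is a Haar orthogonal matrix of size $n\ge2$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

## 2 Problem Setup

### 2.1 Assumptions on the System

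**Assumption 1 (Activation).** The function $\phi$ acts entrywise. Its difference quotients have infimum $\lambda\in[0,1)$ and supremum $1$, and it has a positive right derivative at $0$.

Leaky-ReLU with leakage $\lambda$ satisfies this assumption. ReLU, softplus and tanh satisfy it with $\lambda=0$. Throughout, we set
$$\mu=\frac{1+\lambda}2,\qquad \nu=\frac{1-\lambda}2,\qquad \delta=\frac\nu\mu .$$

**Definition 2.1 (Nonlinear spectral radius).** Write $h_t(\alpha)$ for the trajectory started at $\alpha$. Then $\rho_\phi(\Theta)$ is the infimum of those $\rho>0$ for which some constant $C_\rho$ satisfies
$$\|h_t(\alpha)-h_t(0)\|\le C_\rho\rho^t\|\alpha\|\qquad\text{for all }t,\ \alpha,\ (z_t),\ (w_t).$$

Thus the system is stable in the sense of [1, Definition 2.1] exactly when $\rho_\phi(\Theta)<1$.

### 2.2 Reduction to Matrix Products

The joint spectral radius of a compact set $\mathcal M$ of matrices is
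$$\operatorname{jsr}(\mathcal M)=\inf_k\max_{M_i\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.$$
The infimum is also the limit. For each $\rho>\operatorname{jsr}(\mathcal M)$, there is a vector norm in which every member of $\mathcal M$ has operator norm at most $\rho$ [2].

Let $\mathcal D$ be the set of diagonal matrices with entries in $[\lambda,1]$. The following reduction is of a standard type [3].

**Lemma 2.2 (Activation patterns).** We have $\rho_\phi(\Theta)=\operatorname{jsr}(\Theta\mathcal D)$. If $\Theta$ is invertible, the same formula holds for the state equation $h_{t+1}=\phi(\Theta h_t)+z_t+w_t$.

We call $\rho$ a *uniform rate* for a random matrix $\Theta$ if, for some $C$ independent of $n$, w.h.p. $\|\Theta D_k\cdots\Theta D_1\|\le C\rho^k$ for all $k$ and all $D_i\in\mathcal D$. When $\|\Theta\|$ is bounded, the order of $\Theta$ and $D_i$ is immaterial, and $C_\rho$ in Definition 2.1 is also independent of $n$.

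## 3 The Cycloid Criterion

In a random basis, the coordinates of a few fixed vectors look jointly Gaussian. This suggests replacing $\mathcal D$ by the compact convex set
$$\mathcal W=\big\{\mathbb E[d(g)gg^\top]\ :\ d:\mathbb R^n\to[\lambda,1]\text{ measurable}\big\},\qquad g\sim\mathcal N(0,I_n).$$
We define
$$\rho_{\rm cyc}(A)=\operatorname{jsr}(A\mathcal W).$$
This rate is unchanged by orthogonal conjugation of $A$.

To describe it geometrically, consider the cycloid arch joining $1$ to $\lambda$,
$$c(\vartheta)=1-\frac{1-\lambda}{2\pi}(\vartheta-\sin\vartheta)+i\,\frac{1-\lambda}{2\pi}(1-\cos\vartheta),\qquad 0\le\vartheta\le2\pi .$$
Let $\mathcal C_\lambda\subset\mathbb C$ be the convex hull of this arch and its complex conjugate.

**Lemma 3.1 (Cycloid).** For every $y\neq0$,
$$\mathcal Wy=\big\{qy+\|y\|v\ :\ v\perp y,\ \ q+i\|v\|\in\mathcal C_\lambda\big\}.$$
Each point $x$ of this set is obtained from a function $d$ that depends only on the projection of $g$ onto a plane containing $x$ and $y$. Moreover, $\mathcal C_\lambda$ contains the disc with center $\mu$ and radius $2\nu/\pi$.

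The circle criterion uses only the inequality $\|Dy-\mu y\|\le\nu\|y\|$. It therefore allows the whole disc with diameter $[\lambda,1]$. The region $\mathcal C_\lambda$ has the same diameter and $2/\pi$ times the height.

For standard Gaussian variables $g,g'$ with correlation $s$, put
$$\psi(s)=\mathbb E|gg'|=\tfrac2\pi\big(\sqrt{1-s^2}+s\arcsin s\big),\qquad\text{so that}\quad \tfrac2\pi\le\psi(s)\le\tfrac2\pi+\tfrac{s^2}2 .$$

**Lemma 3.2 (Uniform Gaussian approximation).** Fix a subspace $E$ of dimension $m\ge1$ and a number $b\ge0$. With probability at least $1-e^{-b^2}$, all unit vectors $p,y\in E$ satisfy
$$\Big|\sum_i|(Op)_i(Oy)_i|-\psi(p^\top y)\Big|\le C\frac{\sqrt m+b}{\sqrt n},$$
where $C$ is an absolute constant.

**Theorem 3.3 (Exactness at low rank).** Let $A$ have rank $m$, and let $\Theta=OAO^\top$. With probability at least $1-e^{-b^2}$,
$$|\rho_\phi(\Theta)-\rho_{\rm cyc}(A)|\le C\frac{\sqrt m+b}{\sqrt n}\,\rho_{\rm cyc}(A).$$
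In addition, every matrix $\Theta$ satisfies $\rho_\phi(\Theta)\le\frac\pi2\rho_{\rm cyc}(\Theta)$.

*Proof sketch:* The dynamics live in a subspace of dimension at most $2m$. On this subspace, Lemma 3.2 compares the one-step reachable sets of the two systems at all states simultaneously.

As an example, suppose $A^2=0$. Then $A$ annihilates the component $qy$ whenever $y$ is in its range, and Lemma 3.1 gives $\rho_{\rm cyc}(A)=\frac{1-\lambda}{\pi}\|A\|$. The spectral radius of such a matrix is zero.

## 4 Stability Rates from Finite Horizons

At full rank, the non-Gaussian part of $Dy$ survives multiplication by $\Theta$, and we can track it only for a bounded number of steps. In general, growth over a bounded horizon may be transient. The next lemma rules this out for dense matrices and spread-out initial vectors.

**Lemma 4.1 (Dimension-free growth bound).** Suppose that $\sum_l\Theta_{il}^2\Theta_{lj}^2\ge\kappa^2/n$ for all $i,j$, where $\kappa>0$. Then, for all $k\ge1$, $D_1,\dots,D_k\in\mathcal D$ and $y\in\mathbb R^n$,
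$$\|\Theta D_k\cdots\Theta D_1y\|\le\frac{2}{\kappa\nu^3}\,\rho_\phi(\Theta)^{k+2}\sqrt n\,\|y\|_\infty .$$

**Theorem 4.2 (Lower bound at full rank).** Suppose that $\|A_n\|\le K$ and $\|A_n\|_F^2\ge n/K$ for a constant $K$, and that $\operatorname{tr}(A_n^j)/n\to0$ for every $j\ge1$. Then, for every $\varepsilon>0$, w.h.p.
$$\rho_\phi(OA_nO^\top)\ge\rho_{\rm cyc}(A_n)-\varepsilon .$$

*Proof sketch:* We imitate $k$ steps of an extremal trajectory of $A_n\mathcal W$ by true activation patterns. The errors point in fresh random directions, so they cannot cancel the imitated trajectory. We then apply Lemma 4.1 and let $k$ grow.

## 5 Main Results

### 5.1 Gaussian State Matrices at Every Leakage

In this subsection, $\Theta$ has i.i.d. $\mathcal N(0,1/n)$ entries. Its spectral radius tends to $1$ and its spectral norm tends to $2$.

We first evaluate the standard certificate. Let $T(z)=\Theta(zI-\Theta)^{-1}$, and let $r$ exceed the spectral radius. The circle criterion certifies the rate $\mu r$ if
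$$\delta\max_{|z|=r}\|\Lambda T(z)\Lambda^{-1}\|<1$$
for some positive diagonal multiplier $\Lambda$. Define
$$r_0=\frac{s^2+s+2}{\sqrt{4-2s}},\qquad\overline R(\lambda)=\mu r_0,\qquad\text{where }s\in(0,1]\text{ solves }\frac{s^3}{2-s}=\delta^2 .$$

**Lemma 5.1 (Value of the circle criterion).** If $r>r_0$, the criterion holds w.h.p. with $\Lambda=I$. If $1<r<r_0$, then w.h.p. it fails for every $\Lambda$.

The lower bound involves the nephroid $\zeta(\theta)=\frac12(3e^{i\theta}-e^{3i\theta})$. Its points record how much a Gaussian matrix can stretch a vector while turning it by a given angle. Define
$$\underline R(\lambda)=\sup\big\{r>0\ :\ r/\zeta(\theta)\in\operatorname{int}\mathcal C_\lambda\text{ for some }\theta\in(0,\pi/4)\big\}.$$

**Theorem 5.2 (Every leakage).** For every $\lambda\in[0,1)$, we have $\underline R(\lambda)>1$. There is also $\gamma_\lambda>0$ such that, for every $\varepsilon>0$, w.h.p.
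$$\underline R(\lambda)-\varepsilon\ \le\ \rho_\phi(\Theta)\ \le\ \overline R(\lambda)-\gamma_\lambda .$$
The upper bound is a uniform rate.

*Proof sketch:* The lower bound follows from Theorem 4.2. For the upper bound, a trajectory that nearly attains the circle bound must stay near a random subspace of small dimension. There it obeys the cycloid constraint. The cycloid touches the circle only at $\lambda$ and $1$, and these scalar gains produce no extra growth.

### 5.2 The Two-Thirds Law

Near the linear case, we determine the rate exactly to leading order, for a wider class of ensembles. Recall that an operator $\mathsf a$, in an algebra with a faithful tracial state $\tau$, is *R-diagonal* if multiplication by a free Haar unitary preserves its $*$-distribution.

**Assumption 2 (Ensemble).** The law of $\Theta$ is invariant under orthogonal conjugation. There is an R-diagonal operator $\mathsf a$ with
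$$\tau(\mathsf a^*\mathsf a)=1,\qquad v:=\tau\big((\mathsf a^*\mathsf a)^2\big)-1>0,$$
such that the norm and the normalized trace of every polynomial in $(\Theta,\Theta^\top)$ converge in probability to those of the same polynomial in $(\mathsf a,\mathsf a^*)$.

By Schultz's theorem [4], independent real Gaussian matrices converge in this sense to free circular operators. Hence the Gaussian matrix satisfies Assumption 2 with $v=1$, and a product of $L$ independent copies satisfies it with $v=L$.

**Theorem 5.3 (Two-thirds law).** Under Assumption 2, there is a function $e(\lambda)=o\big((1-\lambda)^{2/3}\big)$ such that, for each fixed $\lambda$ sufficiently close to $1$, w.h.p.
$$\left|\rho_\phi(\Theta)-1-\frac32\,v^{1/3}\Big(\frac{1-\lambda}{2\pi}\Big)^{2/3}\right|\le e(\lambda).$$
The upper bound is a uniform rate. For the Gaussian matrix, one can take $e(\lambda)=O\big((1-\lambda)^{4/5}\big)$.

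*Proof sketch:* Near the unit circle, $T(z)$ is approximated by its restriction between two subspaces of small dimension. We construct these from the two Gramians, so they do not depend on the frequency. A Hankel norm bound shows that they are nearly orthogonal. By Lemma 3.2, a diagonal contraction has norm at most about $2/\pi$ between them. A small-gain argument then matches the lower bound of Theorem 4.2.

Note that $(1-\lambda)/2\pi$ is the radius of the circle that generates the cycloid. The exponent $2/3$ comes from the cusp of the nephroid at $1$. Expanding $\overline R$ shows that the circle criterion overestimates $\rho_\phi-1$ by the factor $(\pi/2)^{2/3}$ as $\lambda\to1$.

## 6 Applications

The learning guarantee of [1, Corollary 6.2] needs a trajectory of length nearly linear in $n$, provided that $C_\rho$ and $\rho<1$ do not depend on $n$. Since $\rho_\phi$ is homogeneous in $\Theta$, our results show when Gaussian systems meet this stability hypothesis.

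**Corollary 6.1.** Let $\Theta$ have i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, and consider either state equation of Lemma 2.2.

(a) If $\sigma\overline R(\lambda)\le1$, then w.h.p. the system is $(C_\rho,\rho)$-stable, with $C_\rho$ and $\rho<1$ independent of $n$.

(b) If $\sigma\underline R(\lambda)>1$, then w.h.p. it is not $(C_\rho,\rho)$-stable for any $C_\rho$ and any $\rho<1$.

(c) As $\lambda\to1$, the transition between these two conclusions occurs at $\sigma=1-(\frac32+o(1))\big(\frac{1-\lambda}{2\pi}\big)^{2/3}$.

The table evaluates the bounds at the leakages used in [1, Table 1]. The lower bounds are $|c(\vartheta)||\zeta(\theta)|$ at $\vartheta=100^\circ,110^\circ,120^\circ$ respectively, with $\theta$ chosen so that $\arg\zeta(\theta)=\arg c(\vartheta)$.

| Leakage $\lambda$ | $\rho_\phi/\sigma$ at least | $\rho_\phi/\sigma$ at most | Stable for | Not stable for |
|---|---|---|---|---|
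| $0$ | $1.208$ | $1.415$ | $\sigma\le0.70$ | $\sigma\ge0.83$ |
| $0.5$ | $1.141$ | $1.250$ | $\sigma\le0.80$ | $\sigma\ge0.88$ |
| $0.8$ | $1.087$ | $1.142$ | $\sigma\le0.87$ | $\sigma\ge0.92$ |

Thus the stability hypothesis does hold at spectral norms well above one, as [1] suggests. However, it always fails at some spectral radii below one. This is consistent with the bounded trajectories simulated there, because those use random inputs. It also does not imply that learning from random inputs fails.

## 7 Related Work

Foster, Rakhlin and Sarkar [5] learn generalized linear systems under a diagonal Lyapunov condition, and ask for tighter conditions for specific activations. In reservoir computing, forgetting is called the echo state property. Spectral norm bounds and their diagonal scalings are sufficient for it [6, 7], while a spectral radius below one is not [8]. For random matrices, Zhang, Miller and Wang [9] pointed out the factor two between the radius and the norm. We are not aware of earlier estimates of the worst-case rate inside this gap. Mean-field theory [10] concerns typical trajectories.

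Sharper certificates come from quadratic constraints [11]; see [12] for recent conditions for neural networks. For low-rank networks, Jeon and Kim [13] state a sufficient condition in terms of all activation patterns acting on the latent state. Theorem 3.3 evaluates this type of condition in a random basis.

The constant $\pi/2$ also appears in the matrix cube theorem of Ben-Tal and Nemirovski [14], through a closely related Gaussian expectation. That theorem compares two ways of searching for a quadratic Lyapunov function, whereas our bounds concern the true rate.

Several of our tools are borrowed. The exponent $3/2$ and the constant in the resolvent asymptotics are due to Haagerup, Kemp and Speicher [15], and the nephroid is a reparametrization of their formula. Encoding gain and angle by a complex number is the idea of scaled relative graphs [16, 17]. Lemma 3.2 is a Dvoretzky-type estimate, similar to the weight distribution condition of [18]. Lemma 4.1 uses the Khintchine inequality as in the theory of Banach lattices [19], and Lemma A.1 is a standard conditioning argument in the style of [20].

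## 8 Conclusions

We identified the nonlinear spectral radius of a random state equation in two regimes: at low rank for every leakage, and at full rank to leading order near the linear case. Both are governed by a cycloid. For a Gaussian matrix at fixed leakage, we proved explicit bounds, but we have not determined the limit or shown that it exists. Other open cases are matrices with non-Gaussian independent entries and the Riccati closed loops used in the experiments of [1].

## A Proofs for the Cycloid Criterion

### A.1 Proof of Lemma 2.2

Two trajectories with the same inputs satisfy $h_{t+1}-h'_{t+1}=D_t\Theta(h_t-h'_t)$, where $D_t\in\mathcal D$ consists of difference quotients. Hence $\rho_\phi\le\operatorname{jsr}(\mathcal D\Theta)=\operatorname{jsr}(\Theta\mathcal D)$.

Conversely, suppose the inequality in Definition 2.1 holds. Since $\phi$ is Lipschitz, it has points of differentiability with slopes arbitrarily close to $\lambda$ and to $1$. Choose the inputs so that the arguments of $\phi$ along $h_t(0)$ are such points. Differentiating at $\alpha=0$ and passing to the limit gives
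$$\|D_{t-1}\Theta\cdots D_0\Theta\|\le C_\rho\rho^t$$
whenever the diagonal entries lie in $\{\lambda,1\}$. Convexity in each factor extends this bound to $\mathcal D$.

For the second state equation, invertibility of $\Theta$ lets us prescribe the arguments of $\phi$ at all times $t\ge1$. Take $\alpha=\varepsilon\Theta^{-1}e_j$ with $\varepsilon\downarrow0$. Then
$$\frac{h_t(\alpha)-h_t(0)}{\varepsilon}\to\phi'(0+)\,D_{t-1}\Theta\cdots D_1\Theta e_j .$$
So every column of every such product is $O(\rho^t)$, which suffices. ∎

### A.2 Proof of Lemma 3.1

Let $p,y$ be unit vectors at angle $\beta\in[0,\pi]$. Choosing $d=\mu+\nu\operatorname{sign}\big((g^\top p)(g^\top y)\big)$ gives
$$\max_{W\in\mathcal W}p^\top Wy=\mu\cos\beta+\nu\psi(\cos\beta)=\cos\beta+\frac{1-\lambda}\pi(\sin\beta-\beta\cos\beta).\tag{A.1}$$
On the other hand,
$$\frac{d}{d\vartheta}\operatorname{Re}\big(e^{-i\beta}c(\vartheta)\big)=\frac{1-\lambda}{\pi}\sin\frac\vartheta2\,\sin\Big(\beta-\frac\vartheta2\Big).$$
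So the maximum over the arch is attained at $\vartheta=2\beta$, and its value is (A.1). The two compact convex sets in the lemma have the same support function, and are therefore equal.

For the second claim, apply the first within a plane containing $x$ and $y$. If $d$ depends only on the projection onto this plane, then $\mathbb E[d(g)gg^\top]y$ lies in the plane. The last claim follows from (A.1) and $\psi\ge2/\pi$. ∎

### A.3 Proof of Lemma 3.2

Set $\eta=(\sqrt m+b)/\sqrt n$. We may assume $\eta\le1$. Identify $E$ with $\mathbb R^m$, and realize $O|_E$ as $Q=G(G^\top G)^{-1/2}$, where $G$ has i.i.d. rows $g_i\sim\mathcal N(0,I_m)$.

The increment of $|g^\top p||g^\top y|$ between two pairs of unit vectors has subexponential norm at most $C(\|p-p'\|+\|y-y'\|)$. By Bernstein's inequality, the centered process
$$X_{p,y}=\frac1n\sum_i|g_i^\top p||g_i^\top y|-\psi(p^\top y)$$
has subgaussian and subexponential increments at scales $C/\sqrt n$ and $C/n$ times the Euclidean distance. The index set has covering numbers at most $(C/\varepsilon)^{2m}$. Chaining for such processes [21, Theorem 3.5] gives $\sup|X_{p,y}|\le C(\eta+\eta^2)$.

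The standard bounds on Gaussian singular values give $\|Q-G/\sqrt n\|\le C\eta$. For large $C$, both estimates hold with probability at least $1-e^{-b^2}$. By Cauchy–Schwarz, replacing $G/\sqrt n$ by $Q$ changes the sum by $O(\eta)$. ∎

### A.4 Proof of Theorem 3.3

We begin with a comparison. Suppose two compact sets of matrices satisfy
$$\max_{M\in\mathcal M}|p^\top My|\le L\max_{M\in\mathcal M'}|p^\top My|\qquad\text{for all }p,y.$$
By separation, $\mathcal My\subset L\operatorname{conv}(\pm\mathcal M'y)$. Evaluating in a nearly extremal norm for $A\mathcal M'$ gives $\operatorname{jsr}(A\mathcal M)\le L\operatorname{jsr}(A\mathcal M')$.

Let $E=\operatorname{range}A+\operatorname{range}A^\top$. Since $A=P_EAP_E$, we may compress $O^\top\mathcal DO$ and $\mathcal W$ to $E$ without changing either rate. For unit vectors $p,y\in E$, the two maxima are
$$\mu|p^\top y|+\nu\sum_i|(Op)_i(Oy)_i|\qquad\text{and}\qquad\mu|p^\top y|+\nu\psi(p^\top y).$$
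By Lemma 3.2 and $\psi\ge2/\pi$, their ratio is within $C(\sqrt m+b)/\sqrt n$ of one. The comparison, used in both directions, proves the first claim. The second follows because $\sum_i|p_iy_i|\le1\le\frac\pi2\psi(p^\top y)$ for all unit vectors. ∎

### A.5 Proof of Lemma 4.1

Take $\rho>\rho_\phi(\Theta)$ and a norm such that $\|\Theta Dy\|_*\le\rho\|y\|_*$ for all $D\in\mathcal D$. Define
$$N(y)=\max_S\|\Theta Sy\|_*,$$
where $S$ ranges over diagonal sign matrices. This seminorm is invariant under sign changes, so it is monotone in the absolute values of the coordinates. Also $N(\mathbf 1)>0$, since $\Theta\ne0$.

Each $S$ equals $(D-D')/2\nu$ for some $D,D'\in\mathcal D$. Hence $N(y)\le(\rho/\nu)\|y\|_*$. Each $D\in\mathcal D$ is a convex combination of sign matrices, so $\|\Theta Dy\|_*\le N(y)$. With $M=\Theta D_k\cdots\Theta D_1$, we obtain
$$N(\Theta Sy)\le\frac\rho\nu N(y),\qquad N(My)\le\frac{\rho^k}\nu N(y)\le\frac{\rho^k}{\nu}\|y\|_\infty N(\mathbf 1).\tag{A.2}$$

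Let $F(y)_i=(\sum_j\Theta_{ij}^2y_j^2)^{1/2}$. For a uniformly random $S$, the Khintchine inequality gives $F(y)_i\le\sqrt2\,\mathbb E|(\Theta Sy)_i|$. Monotonicity, Jensen's inequality and (A.2) yield
$$N(F(y))\le\sqrt2\,(\rho/\nu)N(y).$$
By hypothesis, every coordinate of $F(F(x))$ is at least $\kappa\|x\|/\sqrt n$. Therefore
$$\frac{\kappa\|x\|}{\sqrt n}N(\mathbf 1)\le2(\rho/\nu)^2N(x).$$
Apply this to $x=My$, use (A.2), and let $\rho\downarrow\rho_\phi(\Theta)$. ∎

### A.6 Proof of Theorem 4.2

We first record a fact about random rotations.

**Lemma A.1.** Let $U$ be Haar orthogonal of size $n$, and let $U_0,\dots,U_l$ alternate between $U$ and $U^\top$, with $l\ge0$ fixed. Let the vectors $a,b$ and the matrices $B_j$ be deterministic with bounded norms, and suppose $\operatorname{tr}B_j/n\to0$. Then $a^\top U_lB_l\cdots U_1B_1U_0b\to0$ in probability.

*Proof.* Set $v_0=b$ and $v_{j+1}=B_{j+1}U_jv_j$. We reveal $U$ one vector at a time. Before step $j$, the map $U_j$ is known between two $j$-dimensional subspaces $F$ and $F'$, and is conditionally Haar between their complements. We show by induction that $P_Fv_j=o_P(1)$, which is trivial for $j=0$.

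Write $P_F^\perp v_j=\alpha e$, where $e\perp F$ is a unit vector, and reveal $\xi_j=U_je$. This vector is uniform on the unit sphere of $F'^\perp$, and $U_jv_j=\alpha\xi_j+o_P(1)$. The next map $U_{j+1}=U_j^{-1}$ is now known on $F'\oplus\mathbb R\xi_j$. Concentration on the sphere gives
$$P_{F'}B_{j+1}\xi_j=o_P(1),\qquad \xi_j^\top B_{j+1}\xi_j=\operatorname{tr}B_{j+1}/n+o_P(1)=o_P(1).$$
This completes the induction. Finally, $a^\top\xi_l=o_P(1)$. ∎

We now prove the theorem. Write $A=A_n$, $\Theta=OAO^\top$ and $\varrho=\rho_{\rm cyc}(A)$.

**• The matrix is dense:** Let $o_i$ be the rows of $O$. Fix $i,j$, and let $p,y$ be the projections of $A^\top o_i$ and $Ao_j$ onto $\{o_i,o_j\}^\perp$. Concentration on the sphere, together with $\|A\|_F^2\ge n/K$ and $\operatorname{tr}A/n\to0$, gives $\|p\|^2,\|y\|^2\ge1/(2K)$.

Conditionally on $o_i,o_j$, the other rows form a Haar basis of this complement. Lemma 3.2 then gives
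$$\sum_{l\ne i,j}|\Theta_{il}\Theta_{lj}|\ge\tfrac12\|p\|\|y\|\ge\frac1{4K}.$$
The failure probabilities are exponentially small in $n$. By Cauchy–Schwarz and a union bound, Lemma 4.1 applies w.h.p. with $\kappa=1/(4K)$.

**• Imitating a trajectory:** Fix $k$. By the definition of $\varrho$, there is a trajectory
$$x_t=W_ty_{t-1},\qquad y_t=Ax_t,\qquad W_t\in\mathcal W,$$
with $\|y_0\|=1$ and $p^\top y_k\ge\varrho^k$ for some unit vector $p$. Let $E$ be a subspace of dimension $m=2k+1$ containing all $x_t$ and $y_t$. After an orthogonal change of basis, $E$ is spanned by the first $m$ coordinates. By Lemma 3.1, we may take $W_t=\mathbb E[d_t(P_Eg)gg^\top]$. Then $W_t$ preserves $E$ and acts as the scalar $\mathbb Ed_t$ on $E^\perp$.

Realize $O=[Q,\ Q_\perp](I_m\oplus U)$. Here $Q$ is built from $G$ as in §A.3, $Q_\perp$ is an orthonormal completion determined by $G$, and $U$ is an independent Haar matrix. Set
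$$D_t=\operatorname{diag}\big(d_t(g_1),\dots,d_t(g_n)\big)\in\mathcal D.$$
Then $O^\top D_tO=W_t+Z_t$ with $Z_t=(I\oplus U)^\top Z_t^0(I\oplus U)$, where $Z_t^0$ depends only on $G$ and has norm at most $2$. Chebyshev's inequality, which applies uniformly in $d_t$, gives
$$P_EZ_t^0P_E=o_P(1),\qquad \operatorname{tr}Z^0_t/n=o_P(1).$$

**• The errors do not return:** Expand $p^\top A(W_k+Z_k)\cdots A(W_1+Z_1)y_0$. The term without any $Z_t$ is $p^\top y_k$. In every other term, a matrix standing between two consecutive $Z$'s has the form $AW\cdots WA$. It differs from a scalar multiple of a positive power of $A$ by a matrix of bounded rank and norm. Its normalized trace therefore tends to zero.

Insert $P_E+P_E^\perp$ on both sides of every $Z$, and expand again. Each resulting term factors, at the projections $P_E$, into blocks of bounded size and norm. If no $P_E^\perp$ occurs, one block is $P_EZ_tP_E=o_P(1)$. Otherwise, a maximal run of consecutive $P_E^\perp$'s produces a block whose entries, conditionally on $G$, have the form in Lemma A.1. In both cases the term is $o_P(1)$. Hence $M=\Theta D_k\cdots\Theta D_1$ satisfies
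$$\|MOy_0\|\ge\varrho^k-o_P(1).$$

**• Passing to the rate:** The vector $Oy_0$ is uniform on the sphere. Let $y'$ be obtained by zeroing its entries of absolute value above $k/\sqrt n$. Then $\|Oy_0-y'\|\le2e^{-k^2/8}$ w.h.p. Applying Lemma 4.1 to $y'$ and using $\rho_\phi(\Theta)\le K$, we get
$$\varrho^k\le\frac{2kK^2}{\kappa\nu^3}\rho_\phi(\Theta)^k+2K^ke^{-k^2/8}+o_P(1).$$
Take $k$-th roots, and choose $k$ large in terms of $\varepsilon$, $K$ and $\nu$. ∎

By conditioning, the theorem also applies to a random $A_n$ that is independent of $O$ and satisfies the hypotheses in probability.

## B Proofs of the Main Results

### B.1 Facts about the Limit Operator

Let $\mathsf a$ be as in Assumption 2. It has the same $*$-distribution as $e^{i\omega}\mathsf a$, so $\tau(\mathsf a^k)=0$ for $k\ge1$. Thus Theorem 4.2 applies to $\Theta$. By [22], $\mathsf a$ has spectral radius $1$ and $\tau(\mathsf a^{*k}\mathsf a^k)=1$.

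By [15, Theorem 1.1], $\|(r-\mathsf a)^{-1}\|\sim\sqrt{27v/32}\,(r-1)^{-3/2}$ as $r\downarrow1$. Since $\mathsf a(r-\mathsf a)^{-1}=r(r-\mathsf a)^{-1}-1$, this gives
$$\Gamma(r):=\|\mathsf a(r-\mathsf a)^{-1}\|=(1+o(1))\sqrt{27v/32}\,(r-1)^{-3/2}.\tag{B.1}$$

For each fixed $r>1$, the following hold.

1. W.h.p., $\|\Theta^k\|\le C_rr^k$ for all $k$.
2. Both $\|T(r)\|$ and $\Gamma_n(r):=\max_{|z|=r}\|T(z)\|$ converge to $\Gamma(r)$ in probability.
3. $\frac1n\sum_{k\ge1}r^{-k}\|\Theta^k\|_F^2\to1/(r-1)$ in probability.

For the first fact, choose $j$ with $\|\mathsf a^j\|<r^j$ and use submultiplicativity. Applied with a smaller radius, it shows that the series in the third fact and the series $T(z)=\sum_{k\ge1}\Theta^k/z^k$ can be truncated uniformly in $n$. Assumption 2, rotation invariance and a finite net on the circle then give the other two facts.

In the Gaussian case, $\mathsf a$ is circular, and $\mathsf a+\mathsf a^*$ is semicircular on $[-2\sqrt2,2\sqrt2]$. For $z>1$, [15, Proposition 2.7] states that the bottom of the spectrum of $|z-\mathsf a|^2$ is
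$$b(z)=\frac{8z^4+20z^2-1-(8z^2+1)^{3/2}}{8z^2}.$$
In particular, the $o(1)$ in (B.1) is $O(r-1)$ in this case. An increasing substitution simplifies the formula:
$$z^2=\frac{2-s}{2(1-s)^2},\qquad b(z)=\frac{s^3}{2(1-s)^2},\qquad 0<s<1.\tag{B.2}$$

Finally, the spectral measure of $|z-\mathsf a|^2$ gives mass $O(\xi^{3/2})$ to $[b(z),b(z)+\xi]$. Indeed, the inverse of its Cauchy transform has a simple critical point at this edge [15, (2.11)–(2.14)]. The derivative of the Cauchy transform at $b(z)-\xi$ is therefore $O(\xi^{-1/2})$, and the mass is at most $4\xi^2$ times its absolute value.

### B.2 Proof of Lemma 5.1

Let $\mathsf h_r=|r-\mathsf a|^2-\delta^2|\mathsf a|^2$. Expanding the squares gives
$$\mathsf h_r=\begin{cases}(1-\delta^2)\big(|z-\mathsf a|^2-\delta^2z^2\big),\quad z=r/(1-\delta^2),&\delta<1,\\ r\big(r-\mathsf a-\mathsf a^*\big),&\delta=1.\end{cases}\tag{B.3}$$
By (B.2), $b(z)/z^2=s^3/(2-s)$ is increasing. It equals $\delta^2$ exactly when $(1-\delta^2)z=r_0$. For $\delta=1$, we have $r_0=2\sqrt2$. In both cases, the bottom of the spectrum of $\mathsf h_r$ has the sign of $r-r_0$. For $r>r_0$, this gives $\delta\Gamma(r)<1$, which proves the first claim.

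Now let $1<r<r_0$. Let $X$ project onto the negative eigenspace of $(r-\Theta)^\top(r-\Theta)-\delta^2\Theta^\top\Theta$, and set
$$Y=(r-\Theta)X(r-\Theta)^\top-\delta^2\Theta X\Theta^\top .$$
W.h.p., $Y$ has bounded norm and $\operatorname{tr}Y\le-cn$ for some constant $c>0$. Its law is invariant under orthogonal conjugation. By concentration on the sphere, all of its diagonal entries are negative w.h.p.

On this event, $\operatorname{tr}(\Lambda^2Y)<0$ for every positive diagonal $\Lambda$. Equivalently, $\|\Lambda(r-\Theta)X\|_F<\delta\|\Lambda\Theta X\|_F$. This forces $\delta\|\Lambda T(r)\Lambda^{-1}\|>1$. ∎

We will use the following form of the small-gain argument. Write $D_t=\mu(I+\delta S_t)$, where $S_t$ is a diagonal contraction. A trajectory of $\Theta\mathcal D$, divided by $(\mu r)^t$, satisfies
$$y=f+\delta\,\mathcal T\mathcal Sy,\qquad f_t=(\Theta/r)^ty_0.\tag{B.4}$$
Here $(\mathcal Sy)_t=S_ty_t$, and $\mathcal T$ is convolution with $(\Theta/r)^k$, $k\ge1$. On any finite horizon, $\|\mathcal T\|\le\Gamma_n(r)$ by Parseval's identity, and $\|f\|\le C\|y_0\|$ w.h.p. So $\mu r$ is a uniform rate whenever $\delta\Gamma(r)<1$.

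### B.3 Proof of Theorem 5.2

**• The nephroid:** Fix $\theta\in(0,\pi/4)$, set $s=2\sin^2\theta$, and take $z$ from (B.2). Let $x$ be a unit vector minimizing $\|(z-\Theta)x\|$. The function
$$z\mapsto\sigma_{\min}(z-\Theta)^2-z^2=\min_{\|x'\|=1}\big(\|\Theta x'\|^2-2z\,x'^\top\Theta x'\big)$$
is concave, and $-2x^\top\Theta x$ is a supergradient at our value of $z$. It converges pointwise in probability to the differentiable function $b(z)-z^2$, so the supergradients converge as well.

From (B.2), $b'(z)=2zs^2$. Consequently,
$$x^\top\Theta x\to z(1-s^2)=(1+s)\sqrt{1-s/2}=\operatorname{Re}\zeta(\theta),$$
$$\|\Theta x\|^2\to b(z)+z^2(1-2s^2)=1+\tfrac32s=|\zeta(\theta)|^2 .$$

**• Lower bound:** Suppose $r/\zeta(\theta)\in\operatorname{int}\mathcal C_\lambda$, and let $y=\Theta x$. By Lemma 3.1, w.h.p. some $W\in\mathcal W$ satisfies $Wy=rx$. Then $\Theta Wy=ry$, so $\rho_{\rm cyc}(\Theta)\ge r$. Theorem 4.2 gives the lower bound.

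As $\theta\to0$, we have $(1+\theta^2)/\zeta(\theta)=1-\theta^2/2+O(\theta^3)$. This point is eventually interior to $\mathcal C_\lambda$, because that set is convex and contains $1$ and a disc around $\mu$. Hence $\underline R(\lambda)>1$.

**• An a priori estimate:** We claim that there is $h>0$, independent of $n$, such that w.h.p.
$$\big\|\big(r_0x_{t+1}-(I+\delta S_t)\Theta x_t\big)_t\big\|\ge h\|x\|\tag{B.5}$$
for all $x\in\ell_2(\mathbb Z;\mathbb R^n)$ and all diagonal contractions $S_t$. We take $h=\xi^{5/4}$ for a small $\xi>0$. In this step, $C$ depends only on $\lambda$.

Define
$$H(\omega)=(r_0e^{i\omega}-\Theta)^*(r_0e^{i\omega}-\Theta)-\delta^2\Theta^\top\Theta .$$
For each $\omega$, its limit has the law of $\mathsf h_{r_0}$. By (B.3) and §B.1, this law is supported in $[0,\infty)$ and gives mass $O(\xi^{3/2})$ to $[0,\xi]$.

Take an $h$-net $\{\omega_j\}$ of the circle. Let $E_0$ be spanned by the real and imaginary parts of all eigenvectors of the matrices $H(\omega_j)$ with eigenvalue at most $\xi$. W.h.p., $\dim E_0\le C\xi^{1/4}n$ and $H(\omega_j)\succeq-hI$ for every $j$. Since $H$ is Lipschitz in $\omega$,
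$$H(\omega)\succeq\xi P_{E_0}^\perp-ChI\qquad\text{for all }\omega .\tag{B.6}$$
Given its dimension, $E=E_0+\Theta E_0$ is a uniformly random subspace. For small $\xi$, Lemma 3.2 therefore gives, w.h.p.,
$$\sum_i|p_iq_i|\ge\tfrac12\|p\|\|q\|\qquad\text{for all }p,q\in E.\tag{B.7}$$

Suppose that (B.5) fails for some $x$ with $\|x\|=1$. Put $y_t=\Theta x_t$ and $u_t=\delta S_ty_t$. By Parseval's identity and (B.6),
$$\xi\|P_{E_0}^\perp x\|^2-Ch\le\|(r_0x_{t+1}-y_t)_t\|^2-\delta^2\|y\|^2\le\|u\|^2-\delta^2\|y\|^2+Ch .$$
Since $\|u\|\le\delta\|y\|$, we obtain
$$\|P_{E_0}^\perp x\|\le C\xi^{1/8},\qquad\delta^2\|y\|^2-\|u\|^2\le Ch.$$
It follows that $p=\delta y+u$ and $q=\delta y-u$ are within $C\xi^{1/8}$ of sequences with values in $E$.

In each coordinate, $p_{t,i}q_{t,i}\ge0$. Hence $\sum_{t,i}|p_{t,i}q_{t,i}|=\delta^2\|y\|^2-\|u\|^2\le Ch$. Projecting onto $E$ and using (B.7) yields
$$\sum_t\min(\|p_t\|,\|q_t\|)^2\le\sum_t\|p_t\|\|q_t\|\le C\xi^{1/8}.$$
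Thus there are scalar signs $\sigma_t$ such that
$$r_0x_{t+1}=(1+\delta\sigma_t)\Theta x_t+e_t,\qquad\|e\|\le C\xi^{1/16}.$$

We have $r_0>1+\delta$, because $s^2+s+2>\sqrt{2s^3}+\sqrt{4-2s}$. By the first fact in §B.1, this recursion is exponentially stable with constants depending only on $\lambda$. Therefore $1=\|x\|\le C\xi^{1/16}$, which is false for small $\xi$. This proves (B.5).

**• Upper bound:** Set $L=2r_0/h$. Choose $r\in(r_0,r_0+h/2]$ such that $r\sqrt{1-L^{-2}}<r_0$. By §B.2, w.h.p. every solution of $rx_{t+1}=(I+\delta S_t)\Theta x_t$, $t\ge0$, is square summable.

Extend such a solution by zero to negative times. Then (B.5) gives $h\|x\|\le\frac h2\|x\|+r_0\|x_0\|$, that is, $\|x\|\le L\|x_0\|$. The same bound holds from every starting time. So the tails $\sum_{j\ge t}\|x_j\|^2$ shrink by the factor $1-L^{-2}$ at each step, and
$$\|x_t\|\le L(1-L^{-2})^{t/2}\|x_0\|.$$
Hence $\mu r\sqrt{1-L^{-2}}<\overline R(\lambda)$ is a uniform rate. ∎

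### B.4 Proof of Theorem 5.3

Let $r=1+\varepsilon$, where $\varepsilon>0$ is small and fixed. Constants $C$ may depend on $\mathsf a$.

**• Lower bound:** Suppose $\frac2\pi\delta\Gamma(r)>1$. W.h.p., there is $w\ne0$ such that $y=T(r)w$ satisfies $\|w\|\le\frac2\pi\delta\|y\|$. With $x=(r-\Theta)^{-1}w$, we have $y=\Theta x$ and
$$\|\mu rx-\mu y\|=\mu\|w\|\le\frac{2\nu}\pi\|y\|.$$
By Lemma 3.1, $\mu rx=Wy$ for some $W\in\mathcal W$. Hence $\rho_{\rm cyc}(\Theta)\ge\mu r$, and Theorem 4.2 gives $\rho_\phi(\Theta)\ge\mu r-o_P(1)$.

**• Two small subspaces:** Put $B=\Theta/\sqrt r$, and define the Gramians
$$X_c=\sum_{k\ge1}B^k(B^k)^\top,\qquad X_o=\sum_{k\ge1}(B^k)^\top B^k .$$
Let $U$ and $V$ be spanned by the eigenvectors of $X_c$ and $X_o$, respectively, with eigenvalues above $\ell=\varepsilon^{-8/5}$. Both traces are at most $2n/\varepsilon$ w.h.p. Hence
$$\dim(U+V)\le4\varepsilon^{3/5}n.\tag{B.8}$$
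For $|z|=r$ and complex $x$, Cauchy–Schwarz gives
$$\|T(z)x\|\le\sum_{k\ge1}r^{-k/2}\|B^kx\|\le(x^*X_ox/\varepsilon)^{1/2}.$$
The same bound holds for $T(z)^*$ with $X_c$. Letting projections act at each time step, we get
$$\|\mathcal TP_V^\perp\|,\ \|P_U^\perp\mathcal T\|\le\sqrt{\ell/\varepsilon}=\varepsilon^{-13/10}.\tag{B.9}$$

**• The subspaces are nearly orthogonal:** The norm $\|X_o^{1/2}X_c^{1/2}\|$ equals the norm of the block Hankel matrix $[B^{i+j}]_{i,j\ge1}$. After reversing its columns, this is a submatrix of the doubly infinite convolution operator whose symbol is $T(z)$ on $|z|=\sqrt r$. By (B.1), w.h.p.
$$\|P_VP_U\|\le\ell^{-1}\|X_o^{1/2}X_c^{1/2}\|\le\ell^{-1}\Gamma_n(\sqrt r)\le C\varepsilon^{1/10}.$$

Given its dimension, $U+V$ is uniformly random. We apply Lemma 3.2 with (B.8) and $\psi(s)\le2/\pi+s^2/2$, and we combine (B.9) with (B.1). For some $\eta=C\varepsilon^{1/5}\le1/8$, w.h.p. all diagonal contractions $S$ satisfy
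$$\|P_VSP_U\|\le\frac2\pi+\eta,\qquad\text{and}\qquad\|\mathcal T-P_U\mathcal TP_V\|\le2\eta\,\Gamma_n(r).\tag{B.10}$$

**• Upper bound:** Suppose $\frac2\pi\delta\Gamma(r)<1-19\eta$. W.h.p., the same inequality holds for $\Gamma_n(r)$, and in particular $\delta\Gamma_n(r)\le2$. On any finite horizon, let $y$ solve (B.4), and put $\alpha=\|P_V\mathcal Sy\|$. By (B.10),
$$\|y\|\le\|f\|+2\alpha+4\eta\|y\|,\qquad \alpha\le\|f\|+(1-17\eta)\alpha+4\eta\|y\| .$$
The first inequality gives $\|y\|\le2\|f\|+4\alpha$. Substituting it into the second gives $\alpha\le2\|f\|+(1-\eta)\alpha$. Therefore $\|y\|\le(2+8/\eta)\|f\|$, and $\mu r$ is a uniform rate.

**• Matching the bounds:** Let $\varepsilon_\star=\frac32v^{1/3}(\delta/\pi)^{2/3}$. By (B.1), as $\varepsilon\to0$,
$$\tfrac2\pi\,\delta\,\Gamma(1+\varepsilon)=(1+o(1))\,(\varepsilon_\star/\varepsilon)^{3/2}.$$
So, as $\lambda\to1$, the hypotheses of the lower bound and of the upper bound each hold for some $\varepsilon=(1+o(1))\varepsilon_\star$. Since $\mu=1-O(1-\lambda)$ and $\delta=\frac{1-\lambda}2\big(1+O(1-\lambda)\big)$, the theorem follows.

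In the Gaussian case, the largest relative error is $\eta=O\big((1-\lambda)^{2/15}\big)$. This gives $e(\lambda)=O\big((1-\lambda)^{4/5}\big)$. ∎
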